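# On Sequences whose Non-Learnability Cannot Be Amplified

Claude

*Autonomous unpublished manuscript*

**Abstract.** V'yugin constructed a probabilistic algorithm whose output miscalibrates every partial recursive forecasting system along some computably selected subsequence. We ask whether such a defect can be concentrated: does a slightly non-learnable sequence always compute a strongly non-learnable one? For the guessing of bits by recursive sequences, the analogous statement is Monin's solution of the Gamma question. For probability forecasts we show that no gain at all can be guaranteed. The least calibration error of a sequence lies in $[0,1/4]$, and for every $c$ in this interval there is a sequence with error exactly $c$ that computes no sequence with a larger error. If $c$ is rational and only total operations are admitted, such a sequence can be generated by a probabilistic algorithm with probability close to one.

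## 1 Introduction

A forecaster who has seen binary outcomes $\omega_1,\dots,\omega_{i-1}$ announces a probability for the event $\omega_i=1$. The forecasts are calibrated in the sense of Dawid [4] if they agree on average with the outcomes along the subsequences chosen by admissible selection rules.

We use the notation of V'yugin [19]. The sets of finite and infinite binary sequences are $\Xi$ and $\Omega$. The length of $x$ is $l(x)$, the initial fragment of $\omega$ of length $n$ is $\omega^n$, and $\log$ is the binary logarithm. A partial function on $\Xi$ is *defined on* $\omega$ if it is defined on every $\omega^n$.

In the prequential framework, a forecasting system is a partial computable function $f:\Xi\to[0,1]$ that need only be defined on the observed sequence. Its *calibration error* is
$$
\operatorname{err}(f,\omega)=\sup_\delta\ \limsup_{n\to\infty}\left|\frac1n\sum_{i=1}^n\delta(\omega^{i-1})\bigl(\omega_i-f(\omega^{i-1})\bigr)\right|,
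$$
where $\delta:\Xi\to\{0,1\}$ ranges over the partial recursive selection rules defined on $\omega$. Let $E(\omega)$ be the infimum of this error over all forecasting systems defined on $\omega$. Let $E_{\rm tot}(\omega)\ge E(\omega)$ be the infimum over the total ones.

Oakes [15] observed that every deterministic forecasting system is miscalibrated on some sequence, and Belot [3] showed that such sequences are typical in the sense of category. On the positive side, Foster and Vohra [7] and Sandroni, Smorodinsky and Vohra [17] constructed randomized forecasters that are calibrated on all sequences. The latter construction handles any countable family of rules given in advance. V'yugin [19] proved that this cannot be done effectively for the family of all partial recursive rules. His Theorem 2 gives a probabilistic algorithm which, with probability close to one, outputs a sequence with $E(\omega)\ge1/8$.

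The defect in that example is located on a subsequence, so one may hope to increase it by deleting or recoding bits. We ask whether this is always possible:

*If $E(\omega)>0$, does $\omega$ compute sequences whose error is close to the largest possible?*

Two known results on quantities of the same "infinitely often" kind suggest that it does. First, let $\gamma(\omega)$ be the supremum, over recursive sequences, of the lower density of their agreement with $\omega$. Answering the Gamma question of Andrews et al. [1], Monin [14] proved that if $\gamma(\omega)<1/2$, then $\omega$ computes sequences with $\gamma$ arbitrarily close to $0$. Second, a sequence of positive effective packing dimension computes sequences of packing dimension arbitrarily close to $1$ [5].

The closest negative results known to us are those of Harrison-Trainor [8], for $\gamma$ under many-one reductions, and of Miller [12], for effective Hausdorff dimension. Neither concerns probability forecasts. For example, a random sequence has full dimension and has $E=0$.

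We show that the answer is negative at every level and for arbitrary Turing reductions. For each $c\in[0,1/4]$ there is a sequence with error $c$ that computes nothing with a larger error (Theorem 1). The same holds for logarithmic redundancy, at every value in $[0,1]$. For total operations, examples can be generated by a probabilistic algorithm (Theorem 2). The examples of Theorem 1 with $0<c<1/4$ cannot be generated in this way (Theorem 3).

The value $c$ is exact because two estimates meet. Suppose that every node of the binary tree carries a coin whose bias has size $4c$ and a random sign. A selection rule that knows the signs forces an error $c$ on a forecaster who does not know them. On the other hand, any $n$ bits computed from a sample path reveal essentially no more about the signs than the first $n$ bits of the path do (Lemma 2). A sharp inequality between redundancy and calibration (Lemma 1) turns this into the upper bound $c$.

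Several tools are borrowed. Measures with bounded bias are the sources of Santha and Vazirani [18]. The proof of Lemma 2 uses fractional moments and a size-biased path, as in the theory of random cascades [10]. Lemma 1 uses online gradient descent [20] and is related to calibeating [6]. The treatment of partial operations follows the constructions of hyperimmune-free degrees in [13] and [9]. The waiting strategy in Theorem 2 is the "fireworks" method, in the form given by Rumyantsev and Shen [16].

## 2 Preventing the amplification

A *computable operation* $\Phi$ is given by a machine that reads an infinite binary sequence and prints a finite or infinite one. An infinite sequence is *computable from* $\omega$ if it equals $\Phi(\omega)$ for some $\Phi$. The operation is *total* if its output is infinite for every input. In that case, by compactness, the first $n$ output bits depend only on the first $u(n)$ input bits, for some nondecreasing recursive function $u$. A *probabilistic algorithm* is a computable operation applied to fair coin tosses.

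Changing each value $f(x)$ by at most $2^{-l(x)}$ does not affect $\operatorname{err}(f,\omega)$. In lower bounds we therefore consider only partial recursive forecasting systems with rational values.

A *semimeasure* is a function $P:\Xi\to[0,1]$ with $P(x0)+P(x1)\le P(x)$. We fix a lower semicomputable semimeasure $M$ that majorizes every other one up to a constant factor [21]. The *redundancy* of $\omega$ is
$$
r(\omega)=\inf_Q\ \limsup_{n\to\infty}\frac1n\log\frac{M(\omega^n)}{Q(\omega^n)},
$$
where $Q$ ranges over computable probability measures. Clearly $0\le r(\omega)\le1$. Put
$$
R(\kappa)=\tfrac12(1+\kappa)\log(1+\kappa)+\tfrac12(1-\kappa)\log(1-\kappa).
$$
This function is an increasing bijection of $[0,1]$ onto itself.

Our main result is the following.

**Theorem 1.** *For every real $c\in[0,1/4]$ there is a sequence $\omega$ with $E(\omega)=c$ and $r(\omega)=R(4c)$ such that every infinite sequence $\omega'$ computable from $\omega$ satisfies*
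$$
E(\omega')\le E_{\rm tot}(\omega')\le c,\qquad r(\omega')\le R(4c).
$$

*Proof.* We first relate the two measures of non-learnability.

**Lemma 1.** *Every $\omega\in\Omega$ satisfies $E_{\rm tot}(\omega)\le1/4$ and $R(4E_{\rm tot}(\omega))\le r(\omega)$.*

*Proof.* Let $\rho>r(\omega)$, and choose a computable measure $Q$ with $M(\omega^n)\le2^{\rho n}Q(\omega^n)$ for large $n$. After averaging with the uniform measure, we may assume that $Q(x)\ge2^{-l(x)-1}$. Put
$$
a_i=\ln\frac{Q(\omega^{i-1}1)}{Q(\omega^{i-1}0)},\qquad \varphi(u)=\ln(1+e^u),\qquad \ell(u,y)=\varphi(u)-yu .
$$
Then $\sum_{i\le n}\ell(a_i,\omega_i)=-\ln Q(\omega^n)$. Define
$$
L_v(u,y)=\frac{\ell(u+v,y)+\ell(u-v,y)}2=\left(\tfrac12-y\right)u+\tfrac12\ln(2\cosh u+2\cosh v).
$$
For $0\le v\le v'$, the difference $L_{v'}-L_v$ is largest at $u=0$. Hence
$$
L_{v'}-L_v\le h(v')-h(v),\qquad\text{where } h(v)=\ln\cosh(v/2).
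$$
Fix rational numbers $s,\beta>0$, and let $\bar L$ and $\bar h$ be the averages of $L_v$ and $h(v)$ over $v\in[0,s]$. Then
$$
L_s\le\bar L+h(s)-\bar h,\qquad \bar L\le \ell+\bar h. \tag{1}
$$

We define a total computable forecasting system, with forecasts $g_i\in(0,1)$, by $b_1=0$ and
$$
u_i=a_i+b_i,\qquad g_i=\frac{\varphi(u_i+s)-\varphi(u_i-s)}{2s},\qquad b_{i+1}=b_i+\beta(\omega_i-g_i).
$$
The function $\bar L(\cdot,\omega_i)$ is convex, and its derivative at $u_i$ is $g_i-\omega_i$. Therefore
$$
\bar L(u_i,\omega_i)-\bar L(a_i,\omega_i)\le b_i(g_i-\omega_i)\le\frac{b_i^2-b_{i+1}^2}{2\beta}+\frac\beta2 .
$$
Summing and using (1), we obtain
$$
\sum_{i\le n}L_s(u_i,\omega_i)+\frac{b_{n+1}^2}{2\beta}\le-\ln Q(\omega^n)+n\bigl(h(s)+\beta/2\bigr). \tag{2}
$$
The right side is $O(n)$ and $L_s\ge0$. It follows that
$$
\sum_{i\le n}(\omega_i-g_i)=b_{n+1}/\beta=O(\sqrt n). \tag{3}
$$

Let $\delta$ be a selection rule defined on $\omega$, and put $\sigma_i=2\delta(\omega^{i-1})-1$. By the definition of $g_i$,
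$$
\ell(u_i+\sigma_is,\omega_i)=L_s(u_i,\omega_i)-s\sigma_i(\omega_i-g_i).
$$
The product of the numbers $\exp(-\ell(u_i+\sigma_is,\omega_i))$ can be computed along any finite sequence on whose proper initial fragments $\delta$ is defined. Extended by zero, it is a lower semicomputable semimeasure, so it is $O(M)$. Together with (2), this gives
$$
s\sum_{i\le n}\sigma_i(\omega_i-g_i)\le\ln\frac{M(\omega^n)}{Q(\omega^n)}+n\bigl(h(s)+\beta/2\bigr)+O(1).
$$
Apply this to $\delta$ and to $1-\delta$, and use (3). The error of our forecasting system is at most $(\rho\ln2+h(s)+\beta/2)/(2s)$. Letting $\beta\to0$ and $\rho\to r(\omega)$, we get
$$
4E_{\rm tot}(\omega)\,v-\ln\cosh v\le r(\omega)\ln2\qquad\text{for all }v>0 .
$$
The supremum of $\kappa v-\ln\cosh v$ over $v>0$ is $R(\kappa)\ln2$ for $0\le\kappa\le1$, and it is infinite for $\kappa>1$. Both assertions follow. $\Box$

A *bias function* $\theta:\Xi\to[-1,1]$ defines a measure $P_\theta$ under which the bit following $x$ equals $1$ with probability $(1+\theta(x))/2$. For a map $Y:\{0,1\}^u\to\{0,1\}^n$ and two bias functions, put
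$$
\Delta_{Y,\rho}(\theta,\bar\theta)=\max\bigl\{P_\theta(Y\in B):\ B\subseteq\{0,1\}^n,\ P_{\bar\theta}(Y\in B)\le2^{-\rho n}\bigr\}.
$$
With a suitable choice of signs, a small bias can control $Y$ almost completely, for instance when $Y$ consists of majority votes over long segments. The next lemma shows that random signs cannot do this. Its bound does not depend on the input length $u$.

**Lemma 2.** *Let $0<\kappa'\le\kappa^*<1$ and $R(\kappa')<\rho<1$. There are constants $K,\eta>0$ with the following property. Suppose that the values $\theta(x)$ are independent, and that each is either a constant of absolute value at most $\kappa^*$, or equals $\pm q$ with equal probabilities for some $q\in(0,\kappa']$. Then for all $u,n$ and all $Y:\{0,1\}^u\to\{0,1\}^n$,*
$$
\mathbb E\,\Delta_{Y,\rho}(\theta,\mathbb E\theta)\le K2^{-\eta n}.
$$

*Proof.* Call the node $x$ random if $\theta(x)$ is not constant. By independence, $\bar P=P_{\mathbb E\theta}$ equals $\mathbb EP_\theta$. The function
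$$
m_s(q)=\tfrac12\bigl((1+q)^{1+s}+(1-q)^{1+s}\bigr)
$$
increases in $q$, and $s^{-1}\log m_s(q)\to R(q)$ as $s\to0$. Fix $\rho'\in(R(\kappa'),\rho)$ and $s\in(0,1)$ such that $m_s(\kappa')\le2^{s\rho'}$.

Draw $\theta$, and then draw $w\in\{0,1\}^u$ according to $P_\theta$. The distribution of $w$ is $\bar P$. Given $w$, the values of $\theta$ are still independent, and those off the path $w^0,\dots,w^{u-1}$ keep their original distributions. Put
$$
a_j=\bar P(w^j),\qquad Z_j=P_\theta(w^j)/a_j .
$$
A random node on the path contributes to $Z_j$ a factor which, given $w$, equals $1\pm q$ with probability $(1\pm q)/2$. It contributes the factor $1/2$ to $a_j$. Any other node contributes $1$ to $Z_j$ and at most $1$ to $a_j$. Hence
$$
\mathbb E(Z_j^s\mid w)\le a_j^{-s\rho'}. \tag{4}
$$

Let $V=\{v:Y(v)=Y(w)\}$ and $p=\bar P(V)$. For $0\le j\le u$, let $V_j$ consist of those $v\in V$ whose longest common initial fragment with $w$ has length $j$. Then $\bar P(V_j)\le\min(p,a_j)$.

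Given $w$ and the values of $\theta$ on the path, the expectation of $P_\theta(V_j)$ is at most $2Z_j\bar P(V_j)$. Indeed, the branching node changes the probability by a factor of at most $2$, and all later nodes are off the path. By Jensen's inequality, the subadditivity of $t\mapsto t^s$, and (4),
$$
\mathbb E\bigl(P_\theta(V)^s\mid w\bigr)\le2^s\sum_{j=0}^ua_j^{-s\rho'}\min(p,a_j)^s .
$$
Every term of this sum is at most $p^{s(1-\rho')}$. Since $a_{j+1}\le a_j(1+\kappa^*)/2$, the terms increase at least geometrically while $a_j\ge p$, and decrease at least geometrically once $a_j<p$. So the right side is at most $K_0p^{s(1-\rho')}$, where $K_0$ depends only on $\kappa^*$, $s$ and $\rho'$.

Let $Q_\theta$ and $\bar Q$ be the distributions of $Y$ under $P_\theta$ and $\bar P$. Summing over the range of $Y$, put $\Lambda(\theta)=\sum_yQ_\theta(y)^{1+s}\bar Q(y)^{-s}$. Then
$$
\mathbb E\Lambda=\mathbb E\bigl[(P_\theta(V)/p)^s\bigr]\le K_0\sum_y\bar Q(y)^{1-s\rho'}\le K_02^{s\rho'n},
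$$
where the last step uses concavity. Hölder's inequality gives $Q_\theta(B)^{1+s}\le\Lambda(\theta)\bar Q(B)^s$ for every $B$. Consequently,
$$
\mathbb E\,\Delta_{Y,\rho}(\theta,\mathbb E\theta)\le\bigl(K_02^{-s(\rho-\rho')n}\bigr)^{1/(1+s)}.\qquad\Box
$$

For $k\ge1$ put $n_k=2^{4^k}$, so that $n_{k+1}=n_k^4$. *Layer $k$* is the set of all $z\in\Xi$ with $2n_k\le l(z)<n_{k+1}$. From now on, all bias functions vanish outside the layers.

A *table* of amplitude $q$ assigns the value $q$ or $-q$ to each node of a layer. A table $t$ on layer $k$ determines, for each $x$ of length $n_k$, a distribution $P_t(\cdot\mid x)$ on the extensions of $x$ of length $N=n_{k+1}$. This distribution depends only on the part of $t$ above $x$. We say that an extension $w$ *refutes* a function $g:\Xi\to[0,1]$, with respect to $t$, if
$$
\sum_{2n_k<i\le N}\operatorname{sign}\bigl(t(w^{i-1})\bigr)\bigl(w_i-g(w^{i-1})\bigr)\ge qN/2-N^{3/4}. \tag{5}
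$$

**Lemma 3.** *Let $0<q\le1$, $l(x)=n_k$ and $g:\Xi\to[0,1]$. Let $G$ contain at least half of the extensions of $x$ of length $n_{k+1}$. Then all but a fraction $4^{-n_k}$ of the tables $t$ of amplitude $q$ on layer $k$ satisfy*

(a) $P_t(w\text{ does not refute }g\mid x)\le2^{-k-2}$;

(b) $P_t(G\mid x)\ge1/4$.

*Proof.* Choose $t$ at random, and expose its values as the path $w$ reaches them. Each new sign is fair and independent of the past. So each term of (5) lies in $[-1,1]$ and has conditional mean $q/2$. Failure of (5) requires a deviation of at least $N^{3/4}/2$ below the mean. By the Hoeffding–Azuma inequality, this has probability at most $\exp(-n_k^2/8)$. Thus (a) fails for a fraction of at most $2^{k+2}\exp(-n_k^2/8)$ of the tables.

The first $n_k$ bits after $x$ are fair. So $P_t(G\mid x)$ is the average of $2^{n_k}$ independent variables with values in $[0,1]$, and its mean is at least $1/2$. By Hoeffding's inequality, (b) fails for a fraction of at most $\exp(-2^{n_k}/8)$. Since $n_k\ge16$, the two fractions add up to less than $4^{-n_k}$. $\Box$

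We use refutations in the following way. Suppose that tables of amplitude $q$ are given on a recursive set of layers, and that a partial recursive function supplies their values at all initial fragments of $\omega$ in these layers. Let $\delta_+$ and $\delta_-$ select the nodes of these layers with positive and negative values, respectively. If $\omega^N$ refutes $f$, where $N=n_{k+1}$, then
$$
\sum_{i\le N}(\delta_+-\delta_-)(\omega^{i-1})\bigl(\omega_i-f(\omega^{i-1})\bigr)\ge qN/2-N^{3/4}-n_k .
$$
One of the two rules accounts for at least half of this sum. Therefore
$$
\text{infinitely many refutations imply }\operatorname{err}(f,\omega)\ge q/4. \tag{6}
$$

**Construction.** For $c=0$, any recursive sequence satisfies the theorem. For $c=1/4$, by Lemma 1, any sequence with $E(\omega)=1/4$ does; one is supplied by Theorem 2 below, whose proof uses only Lemmas 1–3 and (6). So let $\kappa=4c\in(0,1)$.

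Fix a rational $\kappa^*\in(\kappa,1)$ and a recursive sequence $q_k$ that lists each rational of $(0,\kappa^*)$ infinitely often. In this construction, tables on layer $k$ have amplitude $q_k$.

A set $J$ of indices is *rich* if every rational in some open interval around $\kappa$ equals $q_k$ for infinitely many $k\in J$. From a recursive rich set we can effectively pick indices $k_1<k_2<\cdots$, each beyond a bound computed from its predecessors, so that $q_{k_j}$ runs infinitely often through each rational of a small interval around $\kappa$. The result is again recursive and rich. We call this *thinning*. It uses only the rational endpoints of the interval, so $\kappa$ need not be computable.

A *frame* $T$ is a recursive sequence of nonempty sets $T_k$ of tables on layer $k$, such that the fraction of tables belonging to $T_k$ tends to one along some recursive rich set $J$. Let $[T]$ be the set of bias functions obtained by choosing one table from each $T_k$.

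A *condition* is a pair $(T,C)$, where $T$ is a frame, $C\subseteq\Omega$ is effectively closed, and
$$
\mu=\inf_{\theta\in[T]}P_\theta(C)>0 .
$$
A condition $(T',C')$ *extends* $(T,C)$ if $C'\subseteq C$ and $T'_k\subseteq T_k$ for all $k$. We start with all tables and with $C=\Omega$, and we make a sequence of extensions by means of the next three lemmas. In their proofs, $J$ and $\mu$ refer to the given condition $(T,C)$.

**Lemma 4.** *Let $\Phi$ be a computable operation. Every condition has an extension $(T',C')$ for which one of the following holds:*

1. *$\Phi(\omega)$ is finite for all $\omega\in C'$;*
2. *for some recursive function $\tau$, the operation prints $n$ bits within $\tau(n)$ steps, for all $n$ and all $\omega\in C'$.*

*Proof.* Let $D_n$ be the set of inputs on which $\Phi$ prints fewer than $n$ bits. Let $D_n[s]$ be the set of inputs on which it prints fewer than $n$ bits within $s$ steps. Let $C[s]$ be a decreasing recursive sequence of clopen sets with intersection $C$. A *stem* is an element of $T_1\times\dots\times T_m$ for some $m$.

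Suppose that, for some $n$ and some stem, $P_\theta(C\cap D_n)$ is bounded away from zero over all $\theta\in[T]$ extending the stem. Then we fix the tables of the stem and put $C'=C\cap D_n$. This gives the first alternative.

Otherwise, for every $n$, every stem has an extension $\theta\in[T]$ such that, for some $s$,
$$
P_\theta\bigl(C[s]\cap D_n[s]\bigr)<\mu'2^{-n-1}. \tag{7}
$$
Here $\mu'$ is a fixed rational number in $(0,\mu)$. The set in (7) is clopen, so its probability depends on finitely many tables. Hence a longer stem and a number $s$ that guarantee (7) can be found by effective search.

We define $T'$ in stages $n=1,2,\dots$. At the start of stage $n$, some sets $T'_1,\dots,T'_m$ have been defined. Let $\sigma_1,\dots,\sigma_d$ be the stems they allow. Find a continuation $\pi_1$ such that the stem $\sigma_1\pi_1$ guarantees (7). Then find $\pi_2$ such that $\sigma_2\pi_1\pi_2$ guarantees (7), and so on. All these concatenations are stems, because $[T]$ is a product.

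Fix the tables of $\pi_1\cdots\pi_d$ in $T'$, and let $\tau(n)$ be the largest $s$ used. Choose the next index $k$ of a thinning of $J$ beyond these layers, put $T'_k=T_k$, and fix the first available table on each intermediate layer. This ends the stage.

The result is a frame, and (7) holds with $s=\tau(n)$ for all $n$ and all $\theta\in[T']$. The set $C'=C\setminus\bigcup_nD_n[\tau(n)]$ is effectively closed, and $P_\theta(C')\ge\mu/2$ for these $\theta$. This gives the second alternative. $\Box$

**Lemma 5.** *Let $f$ be a total recursive forecasting system with rational values, and let $c'<c$. Every condition has an extension $(T',C')$ such that $\operatorname{err}(f,\omega)\ge c'$ for all $\omega\in C'$.*

*Proof.* Choose $q>4c'$ such that $q_k=q$ for infinitely many $k\in J$. Let $I$ consist of every second such index beyond a large number $k_0$. The set $J\setminus I$ is rich.

By Lemma 3, all but a fraction $2^{-n_k}$ of the tables on layer $k$ satisfy (a) with $g=f$ simultaneously for all $x$ of length $n_k$. This property is decidable. If $k_0$ is large, then for each $k\in I$ some table in $T_k$ has it. Let $T'_k$ consist of the first such table, and leave the other sets $T_k$ unchanged.

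Let $C'$ consist of those $\omega\in C$ for which $\omega^{n_{k+1}}$ refutes $f$ for every $k\in I$. For $\theta\in[T']$ and large $k_0$ we have $P_\theta(C')\ge\mu-\sum_{k\ge k_0}2^{-k-2}\ge\mu/2$. Now apply (6). $\Box$

**Lemma 6.** *Let $\Phi$ be a total operation, and let $\rho\in(R(\kappa),1)$ be rational. Every condition has an extension $(T',C')$ such that $r(\Phi(\omega))\le\rho$ for all $\omega\in C'$.*

*Proof.* Let $Y_n$ be the first $n$ bits of the output, regarded as a function of the first $u(n)$ bits of the input. Choose $\kappa'\in(\kappa,\kappa^*)$ with $R(\kappa')<\rho$. Thin $J$ to $k_1<k_2<\cdots$ so that all $q_{k_j}\le\kappa'$ and, for $j\ge2$,
$$
n_{k_j}\ge u(m_j),\qquad\text{where } m_j=2^{\,n_{k_{j-1}+1}} .
$$
On every other layer $k$, fix the first table of $T_k$. Let $\bar\theta$ consist of these fixed tables, with zeros on the layers $k_j$. The image $Q$ of $P_{\bar\theta}$ under $\Phi$ is a computable measure.

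Let $T'_{k_j}$ consist of those $t\in T_{k_j}$ for which
$$
\Delta_{Y_n,\rho}(\bar\theta+t,\bar\theta)\le n^{-3}\qquad\text{whenever } m_j\le n<m_{j+1}. \tag{8}
$$
This requirement is decidable. By Lemma 2, it excludes a fraction of at most $\sum_{n\ge m_j}Kn^32^{-\eta n}$ of all tables, and this tends to zero. For $j=1$, and for the finitely many $j$ for which no table would remain, keep $T_{k_j}$ unchanged. Then $T'$ is a frame.

Let $\theta\in[T']$ have the table $t$ on layer $k_j$, where $j$ is large, and let $m_j\le n<m_{j+1}$. The layers $k_{j+1},k_{j+2},\dots$ do not affect the first $u(n)$ bits. The layers $k_1,\dots,k_{j-1}$ multiply the probability of any finite sequence by at most $m_j\le n$. Thus
$$
P_\theta(Y_n\in B)\le nP_{\bar\theta+t}(Y_n\in B)\qquad\text{for every }B .
$$
The set $B_n=\{y\in\{0,1\}^n:M(y)>2^{\rho n}Q(y)\}$ satisfies $Q(B_n)\le2^{-\rho n}$. By (8), $P_\theta(Y_n\in B_n)\le n^{-2}$ for all large $n$, uniformly in $\theta\in[T']$.

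The sets $B_n$ are uniformly recursively enumerable, so the set
$$
C'=\{\omega\in C:\ \Phi(\omega)^n\notin B_n\text{ for all }n\ge n^*\}
$$
is effectively closed. For large $n^*$ it has probability at least $\mu/2$ under every $\theta\in[T']$. The measure $Q$ witnesses that $r(\Phi(\omega))\le\rho$ on $C'$. $\Box$

We now complete the proof of the theorem. Apply Lemmas 4–6 in succession to all operations, all total forecasting systems and all admissible rational parameters. We obtain a decreasing sequence of nonempty compact sets. Let $\omega$ lie in their intersection.

If $\omega'=\Phi(\omega)$ is infinite, then Lemma 4 gives a recursive bound on the running time of $\Phi$ on $\omega$. Hence $\omega'$ is also the image of $\omega$ under a total operation, namely the one that simulates $\Phi$ and prints zeros after the first missed deadline. Lemma 6 gives $r(\omega')\le R(\kappa)$, and Lemma 1 gives $E_{\rm tot}(\omega')\le c$.

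Let $f$ be a partial recursive forecasting system defined on $\omega$. Consider the operation that computes $f$ on successive initial fragments of its input and prints one bit after each computation. By Lemma 4, the time needed to compute $f(\omega^n)$ has a recursive bound. So $f$ agrees along $\omega$ with a total system, and Lemma 5 gives $\operatorname{err}(f,\omega)\ge c$.

Taking $\omega'=\omega$, we obtain $E(\omega)=E_{\rm tot}(\omega)=c$. Lemma 1 then gives $r(\omega)=R(4c)$. This proves Theorem 1. $\Box$

## 3 Generating the sequences

The preceding construction is not effective, since it must know which operations and which forecasting systems are total. A probabilistic algorithm can do without this knowledge if only total operations have to be resisted.

**Theorem 2.** *For every rational $c\in(0,1/4]$ and every $\epsilon>0$ there is a probabilistic algorithm which, with probability at least $1-\epsilon$, outputs an infinite sequence $\omega$ such that $E(\omega)=c$ and*
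$$
E_{\rm tot}(\Phi(\omega))\le c,\qquad r(\Phi(\omega))\le R(4c)
$$
*for every total computable operation $\Phi$.*

At $c=1/4$ this replaces the constant $1/8$ of [19, Theorem 2] by the largest possible value of $E$.

*Proof.* Put $\kappa=4c$. All tables now have amplitude $\kappa$. Let $f_1,f_2,\dots$ be an effective list of the partial recursive forecasting systems with rational values. Let $p$ be a recursive function that takes each positive integer value infinitely often.

The first $n_1$ output bits are fair. *Round $k$* extends the output from length $n_k$ to length $n_{k+1}$. It belongs to *task* $p(k)$, and task $i$ works against $f_{p(i)}$.

Call a sequence $x$ of length $n_k$ *ready* if, for at least half of its extensions $w$ of length $n_{k+1}$, the system $f_{p(p(k))}$ is defined on all proper initial fragments of $w$. Fix an effective enumeration of the ready sequences.

When $x$ is enumerated, we know a set $G_x$ of extensions that witnesses its readiness. Let $g_x$ equal $f_{p(p(k))}$ on the proper initial fragments of the members of $G_x$, and $1/2$ elsewhere. An assignment of values $\pm\kappa$ to the nodes of layer $k$ above $x$ is *good* if it satisfies (a) and (b) of Lemma 3 for $g_x$ and $G_x$. Below we define a partial recursive function $\zeta$ that consists of one good assignment for each ready $x$.

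**Construction of the algorithm.** The algorithm uses a random *seed* $\xi$. It consists of independent fair bits $b_k$ and independent numbers $N_i$, where $N_i$ is uniform on $\{1,\dots,2^{i+d}\}$ and $2^{-d}\le\epsilon$.

In round $k$, the task $i=p(k)$ *records* the current output $x$ if all of the following hold:

- $b_k=1$;
- the task has made fewer than $N_i$ records;
- every sequence it has recorded earlier is enumerated as ready within $k$ steps.

If this is the $N_i$th record of the task, the round is an *attack*. In an attack, the algorithm waits until $\zeta$ is defined on layer $k$ above $x$, and then samples the next segment with these biases. In all other rounds it prints fair bits.

Whether a round is an attack is decidable from $x$ and a known finite part of $\xi$. It does not depend on $\zeta$. We identify a partial assignment $\zeta$ with its extension by zero. For $z$ in layer $k$, put $\theta_{\xi,\zeta}(z)=\zeta(z)$ if round $k$ is an attack after the history $z^{n_k}$, and put $\theta_{\xi,\zeta}(z)=0$ otherwise.

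The *ideal process* draws $\xi$ and then draws $\omega$ according to $P_{\theta_{\xi,\zeta}}$. The algorithm follows the ideal process unless it attacks at a sequence that is not ready, in which case it waits forever.

**Construction of $\zeta$.** If $\kappa=1$, take the first good assignment for each ready $x$. For $\kappa<1$ we use the method of conditional expectations.

Let $(\Phi_a,\rho_a)$, $a\ge1$, be an effective list of all pairs consisting of an operation and a rational number in $(R(\kappa),1)$. By compactness, we can enumerate the pairs $(a,n)$ such that $\Phi_a$ prints at least $n\ge1$ bits on every input. We process these pairs and the ready sequences one at a time, in an interleaved order. At any moment, $\mathbb E_*$ denotes expectation over independent random values $\pm\kappa$ at those nodes of the layers where $\zeta$ is still undefined.

Suppose that a pair $(a,n)$ appears. Let $\zeta_{a,n}$ be the current finite assignment, and let $Y$ be the first $n$ bits of the output of $\Phi_a$. For a variable assignment $\chi$, define
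$$
W_{a,n}(\chi)=\mathbb E_\xi\,\Delta_{Y,\rho_a}\bigl(\theta_{\xi,\chi},\theta_{\xi,\zeta_{a,n}}\bigr).
$$
This nonnegative function depends on finitely many values of $\chi$, and it can be computed exactly at rational arguments. It is convex in each value separately, since it is an average of maxima of functions that are affine in each value.

Let $w_{a,n}$ be the value of $\mathbb E_*W_{a,n}$ at the moment when the pair appears. Lemma 2, applied for each $\xi$, gives constants $K_a,\eta_a>0$ such that
$$
w_{a,n}\le K_a2^{-\eta_an}. \tag{9}
$$
Define the *potential*
$$
\Psi=\sum_{(a,n)}\frac{2^{-a}n^{-2}}{w_{a,n}+2^{-n}}\ \mathbb E_*W_{a,n},
$$
where the sum is over the pairs that have appeared so far.

When a ready sequence $x$ of length $n_k$ appears, extend $\zeta$ by a good assignment above $x$ that minimizes the new value of $\Psi$. The average of the new value over all assignments equals the old value. By Lemma 3, this step therefore multiplies $\Psi$ by at most $(1-4^{-n_k})^{-1}$. The product of these factors over all $k$ and $x$ is less than $2$. The initial values of all the terms of $\Psi$ add up to less than $2$. Hence
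$$
\Psi\le4\quad\text{at all times}. \tag{10}
$$

The next three lemmas concern the ideal process.

**Lemma 7.** *The probability of an attack at a sequence that is not ready is at most $\epsilon$.*

*Proof.* Generate the output bits by comparing their conditional probabilities with independent uniform variables. Fix these variables and the whole seed except $N_i$.

Suppose that for $N_i=m$ task $i$ attacks at a sequence $x$ that is not ready. For any larger $N_i$, the run is the same until $x$ is recorded. After that, task $i$ makes no further record, so it never attacks. Thus at most one value of $N_i$ leads task $i$ to attack at a sequence that is not ready. The required probability is at most $\sum_i2^{-i-d}\le\epsilon$. $\Box$

**Lemma 8.** *Almost surely $E(\omega)\ge c$.*

*Proof.* Fix $j$, and consider the rounds $k$ with $p(p(k))=j$. Suppose that such a round starts at a sequence that is not ready. With conditional probability at least $1/4$, we have $b_k=0$ and the fair continuation has an initial fragment on which $f_j$ is undefined. By the conditional Borel–Cantelli lemma, almost surely either $f_j$ is not defined on $\omega$, or all these rounds from some $k_0$ on start at ready sequences.

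Consider the second case. Infinitely many tasks work against $f_j$ and have no round before $k_0$. Every sequence recorded by such a task is ready, and almost surely the task has infinitely many rounds with $b_k=1$. So each of these tasks eventually attacks.

In an attack at $x$, the segment lies in $G_x$ and refutes $g_x$ with conditional probability at least $1/4-2^{-k-2}\ge1/8$. It then refutes $f_j$. Almost surely this happens infinitely often. Moreover, $\zeta$ is defined along $\omega$ on all layers $k\ge k_0$ with $p(p(k))=j$. By (6), $\operatorname{err}(f_j,\omega)\ge\kappa/4$. $\Box$

**Lemma 9.** *Almost surely $r(\Phi(\omega))\le R(\kappa)$ for every total operation $\Phi$.*

*Proof.* This is trivial for $\kappa=1$. Let $\kappa<1$, and let $\Phi_a$ be total. Then every pair $(a,n)$ appears.

Each $W_{a,n}$ depends on finitely many nodes, and from some moment on $\zeta$ does not change at these nodes. At such a moment, Jensen's inequality applied to each undefined value in turn gives $W_{a,n}(\zeta)\le\mathbb E_*W_{a,n}$. By (10),
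$$
W_{a,n}(\zeta)\le4\cdot2^an^2(w_{a,n}+2^{-n}).
$$
By (9), these numbers have a finite sum over $n$.

Let $Q_n$ be the distribution of $\Phi_a(\omega)^n$ in the ideal process with $\zeta_{a,n}$ in place of $\zeta$. It is computable uniformly in $n$. Put
$$
B_n=\{y\in\{0,1\}^n:\ M(y)>n^22^{\rho_an}Q_n(y)\}.
$$
Then $Q_n(B_n)\le n^{-2}2^{-\rho_an}$. By Markov's inequality, outside a set of seeds of probability at most $n^{-2}$, the event $\Phi_a(\omega)^n\in B_n$ has probability at most $2^{-\rho_an}$ under the bias function $\theta_{\xi,\zeta_{a,n}}$. In the ideal process with the final $\zeta$, this event therefore has probability at most $n^{-2}+W_{a,n}(\zeta)$. Almost surely it occurs for only finitely many $n$.

Extend each $Q_n$ to $\Omega$ by fair bits, and put $Q=\sum_nQ_n/(n(n+1))$. This computable measure witnesses that $r(\Phi_a(\omega))\le\rho_a$ almost surely. Each total operation occurs in the list with $\rho_a$ arbitrarily close to $R(\kappa)$. $\Box$

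Theorem 2 follows from Lemmas 7–9 and Lemma 1, since the identity is a total operation. $\Box$

Finally, we show that totality cannot be dropped from Theorem 2 when $c<1/4$.

**Theorem 3.** *For any probabilistic algorithm, almost every infinite output either is recursive or computes a sequence $\omega'$ with $E_{\rm tot}(\omega')=1/4$. In particular, for $0<c<1/4$, no probabilistic algorithm generates with positive probability a sequence with the properties stated in Theorem 1.*

*Proof.* We use a theorem of Kurtz [11] (see also [2]): for almost every sequence of fair coin tosses, each nonrecursive sequence computable from it computes a 1-generic sequence $\omega'$. A 1-generic sequence has an initial fragment in every recursively enumerable set that contains an extension of each finite sequence.

Let $f$ be a total recursive forecasting system with rational values. Oakes' continuation appends the bit $1$ exactly when the forecast is less than $1/2$. By genericity, infinitely many initial fragments $x$ of $\omega'$ are followed by $l(x)^2$ bits of this continuation.

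Let $\delta_+$ select the nodes where $f<1/2$, and let $\delta_-=1-\delta_+$. Each bit of Oakes' continuation contributes at least $1/2$ to the difference of the calibration sums of these two rules. Hence $\operatorname{err}(f,\omega')\ge1/4$, and $E_{\rm tot}(\omega')=1/4$ by Lemma 1. The last assertion follows because recursive sequences have $E=0$. $\Box$
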